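# On the limits of signed graphical analysis for Lur'e systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signed scaled graph uses the Hilbert transform to tell phase lead from phase lag. We determine how much signed graphical information can certify in a single-loop Lur'e system. The nonlinearity is a fixed Lipschitz function with $\phi(0)=0$ and $\inf|\phi(x)/x|=0$. The plant is stable, strictly proper and of arbitrary order. It is known only through its positive-frequency Nyquist curve, as a set and to arbitrarily fine accuracy. We prove that the worst-case $\mathcal L_2$-gain is exactly $1/d$, where $d$ is a distance between graphs that retain the value of the Hilbert pairing. If $\phi$ is also $C^3$, then all plants with nearly the given curve are stable if and only if $d>0$ or the off-axis circle criterion holds. Otherwise, plants with arbitrarily close curves sustain periodic oscillations. We characterize the condition $d>0$ by subharmonic functions, and show that it can succeed where combined Zames–Falb, Popov and sector multipliers fail.

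## I. Introduction

Scaled graphs carry the geometry of the Nyquist diagram over to nonlinear systems [2], [3]. Their phase is an unsigned angle, so they treat lead and lag alike. Van den Eijnden, Chen, Scheres, Chaffey and Lanzon [1] restore the sign with the Hilbert pairing of [4]. Their worked examples are linear, and they leave the computation of signed graphs of nonlinear systems open. Behind that problem lies a more basic one. How much can signed phase certify once the loop contains a nonlinearity, and is the Hilbert transform the right way to measure it?

We answer these questions for the Lur'e loop. We allow a test to know the nonlinearity completely. Of the plant, it sees the positive-frequency Nyquist curve, but not the frequencies attached to its points.

Converse results such as [5], [6] construct a destabilizing operator from a large uncertainty class, and [7] constructs a nonlinearity for a given plant. Here the nonlinearity is prescribed. For matrices, the signed scaled graph is a projection of the Davis–Wielandt shell, and shell separation is exact under unitary changes of coordinates [8]–[10]. A single loop has no such freedom, which is the main difficulty in our proofs. On the sufficiency side, the off-axis circle criterion [11] is a classical consequence of Zames–Falb theory [12]. That theory can fail to certify stable loops [13].

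This paper makes three contributions, under the assumptions of Section II. First, a three-dimensional lift of the signed scaled graph gives the exact worst-case gain. The Hilbert transform is thus forced by a question that does not mention it. Second, for $C^3$ nonlinearities, this *Hilbert test* and the off-axis circle criterion together exhaust what the curve can certify. This is our main result. Third, the Hilbert test reduces to an inequality for a subharmonic function on the plane.

Section II gives the setting and a motivating example. Section III states the main results, Section IV characterizes the Hilbert test, and Section V concludes. Longer proofs are in the Appendix.

**Notation.** Signals in $\mathcal L_2$ are real, scalar and extended by zero to $t<0$. We write $\tilde u(\omega)=\int u(t)e^{-j\omega t}dt$, and $\hat u$ for the Hilbert transform. On a torus $\mathbb T^D=(\mathbb R/2\pi\mathbb Z)^D$, norms use normalized measure and $u_k$ is a Fourier coefficient. Discrete Fourier transforms (DFTs) are unitary. Positive constants $c,C$ may change from line to line.

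## II. Preliminaries and motivation

### A. The loop and its graphical description

We study
$$u=w-Gy,\qquad y=\phi(u).\tag{1}$$
A *plant* $G$ is a scalar, stable, strictly proper, real-rational transfer function. Throughout, $\phi:\mathbb R\to\mathbb R$ is Lipschitz, is not identically zero, and satisfies
$$\phi(0)=0,\qquad \inf_{x\ne0}|\phi(x)/x|=0.\tag{2}$$
The last condition holds, for instance, for every bounded $\phi$. Put $a=\operatorname{ess\,inf}\phi'$ and $b=\operatorname{ess\,sup}\phi'$. Then $a\le0\le b$ and $a<b$.

The loop is well-posed. Let $\gamma(G)$ be its $\mathcal L_2$-gain from $w$ to $y$. We call it *stable* if $\gamma(G)<\infty$.

Write $\operatorname{Nyq}(G)=\{G(j\omega):\omega\in[0,\infty]\}$. Fix a curve $\Omega\subset\mathbb C$ containing $0$, where a curve is a continuous image of $[0,1]$. Let $\mathcal G_\varepsilon$ be the set of plants for which $\operatorname{Nyq}(G)$ has Hausdorff distance less than $\varepsilon$ from $\Omega$.

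### B. Motivating example

**Example 1.** The signed scaled graph [1] records the gain of each pair $(u,y)$, the angle between $u$ and $y$, and the sign of $\langle\hat u,y\rangle$. For a static nonlinearity, reversing a pulse in time flips this sign and preserves the other two quantities. Its signed and unsigned graphs therefore have the same closure, and the sign does not improve the separation test.

Now take $\phi(x)=\log((1+e^x)/2)$ and the plant $k/(s+1)^2$ used in [1]. The circle criterion certifies $0<k<8$. The off-axis criterion, which uses the fact that the plant only lags, certifies every $k>0$. Signed information is thus useful, and we ask how to extract all of it.

## III. Lifted scaled graphs

### A. Retaining the Hilbert pairing

The Hilbert transform defines the complex inner product
$$[y,u]=\int y\,(u+j\hat u)\,dt=\frac1\pi\int_0^\infty\overline{\tilde y}\,\tilde u\,d\omega .$$
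In any complex inner product space, set
$$m(y,u)=(\|y\|^2,[y,u],\|u\|^2),\qquad 
\ell(m)=\left(\frac{m_2}{m_1},\ \frac{\sqrt{m_1m_3-|m_2|^2}}{m_1}\right)\quad(m_1>0).$$
We abbreviate $\ell(m(y,u))$ to $\ell(y,u)$. This point of $\mathbb C\times[0,\infty)$ has length $\|u\|/\|y\|$, and its angle with the real axis is the angle between $y$ and $u$. It also retains the value of the Hilbert pairing. These are Davis–Wielandt coordinates in a half-space model.

**Lemma 1.** *For $y\ne0$, we have $|\ell(y,u)-\ell(y,v)|\le\|u-v\|/\|y\|$. In dimension at least two, every point of $\mathbb C\times[0,\infty)$ equals $\ell(y,v)$ for some $v$ giving equality.*

*Proof.* If $u=\alpha y+n$ with $n\perp y$, then $\ell(y,u)=(\alpha,\|n\|/\|y\|)$. Decompose $v$ likewise. Equality holds when the orthogonal parts are aligned. ∎

Define
$$\mathcal C=\operatorname{cl}\{m(\phi(u),u):u\in\mathcal L_2\},\qquad 
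\mathcal K=\operatorname{cone}\{(1,-g,|g|^2):g\in\Omega\}.$$
Both are closed convex cones. For $\mathcal C$, this holds because dilating time multiplies $m$ by any positive factor, and widely separated pulses contribute additively in the limit, as in [5]. By shift invariance, signals on the whole line give the same cone.

The *inverse lifted scaled graph* of $\phi$ is $\ell(\mathcal C\cap\{m_1>0\})$. Let $d$ be its Euclidean distance from the compact set $\ell(\mathcal K\setminus\{0\})$, the hyperbolic convex hull of $-\Omega$.

**Definition 1.** The *Hilbert test* holds if $d>0$. The *off-axis test* [11] holds if, for some $\alpha\in(-\pi/2,\pi/2)$,
$$\operatorname{Re}\{e^{j\alpha}(1+bg)\overline{(1+ag)}\}>0\quad\text{for all }g\in\Omega.\tag{3}$$

### B. Exact interconnection results

**Theorem 1.** *For $\phi$ and $\Omega$ as in Section II, and with $1/0=\infty$,*
$$\lim_{\varepsilon\downarrow0}\ \sup_{G\in\mathcal G_\varepsilon}\gamma(G)=\frac1d .$$

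**Theorem 2.** *Suppose in addition that $\phi\in C^3$. The following are equivalent.*

1. *For some $\varepsilon>0$, the loop (1) is stable for every $G\in\mathcal G_\varepsilon$.*
2. *For some $\varepsilon>0$, no $G\in\mathcal G_\varepsilon$ gives a nonconstant periodic solution of (1) with $w=0$.*
3. *The Hilbert test or the off-axis test holds.*

The upper bound in Theorem 1 and the implication 3)⇒1) are standard multiplier arguments and need no smoothness. The new content lies in the converses.

Theorem 2 limits every sound test that reads the Nyquist curve to finite accuracy, whatever notion of nonlinear phase it uses. It does not limit methods that also use frequency labels or the plant order.

**Example 2 (Example 1 revisited).** Here $a=0$ and $b=1$. The curve lies in the closed lower half-plane and meets the real axis only at $0$ and $k$. Its convex hull misses $-1$, so (3) holds.

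To compute $d$, fix $\beta\in(-\pi/2,0)$ and consider the analytic signal
$$u+j\hat u=e^{j\beta}\big((t+j\eta)^{-1/2}-(t+j)^{-1/2}\big).$$
Up to terms bounded in norm as $\eta\downarrow0$, it equals $e^{j\beta}t^{-1/2}$ on $(\eta,1)$, equals $-je^{j\beta}|t|^{-1/2}$ on $(-1,-\eta)$, and vanishes elsewhere. Also $\phi(Au)/A\to\max(u,0)$ as $A\to\infty$. Hence $(1+j\tan\beta,0)$ belongs to the inverse lifted graph. Time reversal and closure give the whole line $(1+j\mathbb R,0)$.

Conversely, $x\phi(x)\ge\phi(x)^2$ confines the graph to real parts at least $1$. Since $\min\operatorname{Re}\Omega=-k/8$, we obtain $d=\max(0,1-k/8)$. For $k\ge8$, all sufficiently close plants give stable loops, but their gains have no common bound.

## IV. Characterizations of the Hilbert test

### A. A condition on the plane

**Theorem 3.** *For $\phi$ and $\Omega$ as in Section II, the Hilbert test holds if and only if there are $\lambda_1,\lambda_3\in\mathbb R$, $\lambda_2\in\mathbb C$ and a subharmonic function $h$ on $\mathbb C$ with $h(0)=0$ such that*
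$$\lambda_1-\operatorname{Re}(\lambda_2g)+\lambda_3|g|^2<0\qquad(g\in\Omega),$$
$$h(z)\le\lambda_1\phi(x)^2+\phi(x)\operatorname{Re}(\lambda_2z)+\lambda_3x^2\qquad(z\in\mathbb C,\ x=\operatorname{Re}z).\tag{4}$$

This applies Cole's principle for conjugate-function inequalities [14]. The proof is in Appendix B.

### B. Perturbed saturation

Let $\operatorname{sat}(x)=\max(-1,\min(x,1))$. Its sector alone gives the next bound with constant $0.5$.

**Lemma 2.** *For all $u\in\mathcal L_2$, $|\langle\hat u,\operatorname{sat}(u)\rangle|\le0.4\|u\|^2$.*

*Proof.* Put $s=\operatorname{sat}(u)$ and $r=u-s$. M. Riesz's identity $\int(s+j\hat s)^4=0$ gives $\int\hat s^4\le6\int s^2\hat s^2\le6\|s\|^2$. Since $|r|=rs$ and $|\hat s|\le0.8+\hat s^2/3.2$,
$$|\langle\hat u,s\rangle|=|\langle r,\hat s\rangle|\le0.8\langle r,s\rangle+0.8\|r\|\|s\|\le0.4\|r+s\|^2.\qquad∎$$

**Example 3.** Suppose $|\phi(x)-\operatorname{sat}(x)|\le0.04|x|$. On $\mathcal C$ we have $\operatorname{Im}m_2\le0.44m_3$ and $m_1\le1.1m_3$, so $0.451m_3-\operatorname{Im}m_2-0.01m_1\ge0$. The Hilbert test therefore holds for every curve in the disk
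$$\mathcal D=\{g:0.451|g|^2+\operatorname{Im}g<0.01\}.$$
One such curve is $\Omega=[0,g_0]\cup[0,0.005j]$, where $g_0=-1/(0.5-0.45j)$. Since $\operatorname{Re}g_0<-1$, the circle criterion fails even for pure saturation.

The class contains smooth, bounded $\phi$ with $a\le-300$ and $b\ge300$. For these, $(1+bg)\overline{(1+ag)}$ has negative real part at both $g_0$ and $0.005j$, and the two imaginary parts have opposite signs. Thus (3) fails. Together with Example 2, this shows that neither test can be dropped from Theorem 2.

The usual treatment of this class combines Zames–Falb multipliers for the odd saturation, Popov terms, and a sector bound on the perturbation [15]. With $u=-G(j\omega)y$, it requires
$$\operatorname{Re}\{Z(j\omega)\bar s(u-s)+j\omega(q_1\bar s+q_2\bar y)u\}+q_3(0.04^2|u|^2-|y-s|^2)<0\tag{5}$$
for all $\omega>0$ and all nonzero $(s,y)\in\mathbb C^2$. Here $q_1,q_2\in\mathbb R$, $q_3\ge0$, and $Z(j\omega)=z_0-\int e^{-j\omega t}d\mu(t)$ for a real measure $\mu$ of total variation at most $z_0$.

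**Proposition 1.** *There is a plant with $\operatorname{Nyq}(G)\subset\mathcal D$ for which no such multipliers satisfy (5).*

## V. Conclusions

For the loops considered here, the Hilbert pairing determines exactly the gain bound that a signed Nyquist curve can guarantee. For smooth nonlinearities, the off-axis circle criterion accounts for every remaining case of guaranteed stability. Our constructions give no useful bound on the plant order. We have not established Theorem 2 for nonsmooth or dynamic nonlinearities.

## Appendix

### A. Sufficiency

For $u\in\mathcal L_2$ and $\tau\in[0,1]$, put $y=\phi(u)$ and $w=u+\tau Gy$. A bound $\|y\|\le C\|w\|$, uniform in $u$ and $\tau$, implies stability. Indeed, the small-gain theorem then carries stability from $\tau=0$ to $\tau=1$ in steps of fixed length [15].

Condition (3) is open, and $d$ is continuous, under Hausdorff perturbations of $\Omega$. It therefore suffices to take $\Omega=\operatorname{Nyq}(G)$.

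*Hilbert test.* We have $d>0$ exactly when $\mathcal C$ misses the compact convex set $\mathcal K\cap\{m_1=1\}$. Equivalently, some functional
$$\Lambda(m)=\lambda_1m_1+\operatorname{Re}(\lambda_2m_2)+\lambda_3m_3$$
is nonnegative on $\mathcal C$ and at most $-m_1$ on $\mathcal K$.

Rectangular pulses and (2) show that $(0,0,1)\in\mathcal C$, so $\lambda_3\ge0$. The set $\{g:\Lambda(1,-g,|g|^2)\le-1\}$ is therefore convex and contains every $\tau G(j\omega)$. Hence
$$0\le\Lambda(m(y,u))\le-\|y\|^2+C\|w\|(\|y\|+\|w\|),$$
which proves stability. Since $m(y,-Gy)\in\mathcal K$, Lemma 1 gives $\|u+Gy\|\ge d\|y\|$, that is, $\gamma(G)\le1/d$.

*Off-axis test.* Take $Z(s)=((s+1/R)/(s+R))^{2|\alpha|/\pi}$ with $R>1$, replacing $s$ by $-s$ if $\alpha<0$. By the binomial series, $1-Z$ has a nonnegative kernel of mass less than one. Both $y-au$ and $bu-y$ are nondecreasing functions of $u$, so $\langle y-au,Z(bu-y)\rangle\ge0$ by [12].

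The phase of $Z(j\omega)$ lies between $0$ and $\alpha$. It tends to $\alpha$ on compact subsets of $(0,\infty)$ as $R\to\infty$. Near $\omega=0$ and $\omega=\infty$, the product $(1+bG)\overline{(1+aG)}$ is close to a positive number. Thus, for large $R$,
$$\operatorname{Re}\{Z(1+b\tau G)\overline{(1+a\tau G)}\}\ge c$$
at $\tau=0$ and $\tau=1$. The left side is concave in $\tau$ because $ab\le0$. The uniform bound follows as above.

### B. Periodic signals and proof of Theorem 3

Call a complex polynomial *centered* if it vanishes at $0$. We evaluate such polynomials on the unit circle. For centered $f$, put $x=\operatorname{Re}f$, and let $\bar m(f)$ be the mean of $(\phi(x)^2,\phi(x)f,x^2)$. Write $\phi(x)=y_0+\operatorname{Re}q$, with $y_0$ constant and $q$ having only positive frequencies. Then $\bar m(f)=\frac12m(q,f)+(y_0^2,0,0)$.

**Lemma 3.** *Every $\bar m(f)$ lies in $\mathcal C$. Every point of $\mathcal C$ is a limit of points $T\bar m(f)$ with $T\to\infty$ and $Ty_0^2\to0$.*

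*Proof.* The negative-frequency part of $f(e^{jt})1_{[0,2\pi n]}$ has norm bounded in $n$. Its real part $u$ therefore satisfies $m(\phi(u),u)/(2\pi n)\to\bar m(f)$.

Conversely, smooth compactly supported signals with zero integral are dense in $\mathcal L_2$. Repeat such a signal $u$ with a large period $T$, and put $y=\phi(u)$. The corresponding coefficients are $f_k=2\tilde u(2\pi k/T)/T$, $q_k=2\tilde y(2\pi k/T)/T$ and $y_0=\tilde y(0)/T$. Parseval's identity and a Riemann sum give $T\bar m(f)\to m(y,u)$. Finally, truncate $f$. ∎

*Proof of Theorem 3.* Let $F$ be the right side of (4). By Lemma 3, $\Lambda\ge0$ on $\mathcal C$ exactly when $F\circ f$ has nonnegative mean for every centered $f$. If $h$ exists, this follows from the submean inequality.

For the converse, we use Poletsky's theorem [16]. For continuous $F$, the infimum $h(z)$ of the mean of $F\circ f$ over polynomials with $f(0)=z$ is subharmonic or identically $-\infty$. Constant polynomials give $h\le F$. The hypothesis and $F(0)=0$ give $h(0)=0$. The separation statement in Appendix A completes the proof. ∎

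### C. Realizing the convex hull in one signal

Membership of $\mathcal K$ is an average over frequencies. We must turn it into a condition at each frequency. Let
$$\mathcal R=\{(y,-gy):y\in\mathbb C,\ g\in\Omega\}\subset\mathbb C^2 .$$
A *pattern* is a sequence $\mathbb Z_p\to\mathbb C^2$ whose DFT takes values in $\mathcal R$.

**Lemma 4.** *Let finitely many $v_i\in\mathbb C^2$ satisfy $\sum_i m(v_i)\in\mathcal K$, and let $\delta>0$. There are finitely many patterns whose entries $\psi_x$, listed together, admit labels $i(x)$ and scalars $\beta_x$ with*
$$\sum_x|\psi_x-\beta_xv_{i(x)}|^2<\delta,\qquad \sum_{x:\,i(x)=i}|\beta_x|^2=1\ \text{ for each }i .$$

*Proof.* Write $\sum m(v_i)=\sum m(r_l)$ with $r_l\in\mathcal R$. The nonnegative solutions of $\sum s_im(v_i)=\sum t_lm(r_l)$ form a cone defined by four real equations. Its extreme rays have at most five nonzero coordinates. Decompose the all-ones solution into extreme rays, and absorb $\sqrt{s_i}$ and $\sqrt{t_l}$ into the vectors. It remains to treat identities with at most two terms on one side:
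$$m(e)+m(e')=\sum_{l=1}^L m(e_l).$$
We pad with zeros so that $L\ge2$.

Equality of the Gram matrices gives $e_l=\alpha_le+\alpha_l'e'$, where $\alpha,\alpha'\in\mathbb C^L$ are orthonormal. Rotate each $e_l$ so that $\alpha_l\ge0$. Choose positive integers $p_l$, with sum $p$, such that $p_l/p$ is close to $\alpha_l^2$. Form a sequence that takes the value $e_l/\sqrt{p_l}$ at $p_l$ positions.

This sequence equals $Ae+A'e'$, where $A,A'$ are orthonormal and $A$ is close to the constant unit vector. Its DFT and its inverse DFT are therefore each close to a sequence $1_{\{0\}}e+A''e'$, where $A''$ is a unit vector vanishing at $0$.

If the $e_l$ come from $\mathcal R$, the inverse DFT of our sequence is the required pattern. If $e,e'$ come from $\mathcal R$, use the inverse DFT of $1_{\{0\}}e+A''e'$. ∎

Call $Z\in L_2(\mathbb T^D,\mathbb C^2)$ *admissible* if all its coefficients lie in $\mathcal R$, and $Z_k\ne0$ only when the last nonzero entry of $k$ is $1$. In particular, $Z_0=0$.

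The next proof builds an analytic martingale in the sense of [17]. Its steps are coupled across independent copies so that they form patterns.

**Lemma 5.** *Let $\Phi$ be a pair of centered polynomials with $m(\Phi)\in\mathcal K\setminus\{0\}$. On suitable tori there are measurable $B$ with $|B|\le2$ and admissible $Z$ such that $\|\Phi(B)-Z\|\to0$ and the law of $B$ tends weakly to the uniform law on the unit circle.*

*Proof.* Let $\delta$ be small, and let $W$ be $\frac2\pi\log^+(1/|z|)$ mollified at scale $\delta$. Then $\frac14\Delta W=\sigma_1-\sigma_0$, where $\sigma_1$ and $\sigma_0$ are the mollified circle law and point mass at $0$.

Split $W=\sum\mu_iW_i$, where $\mu_i>0$ and the $W_i$ are smooth probability densities with supports of diameter at most $\delta$. Pick $z_i$ in each support. The monomials $kz^{k-1}$ are orthonormal for the weight $\frac2\pi\log^+(1/|z|)$. Hence $\sum\mu_i\,m(\Phi'(z_i))\to m(\Phi)$ as $\delta\to0$.

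By Lemma 1, a vanishing $\ell_2$ perturbation of the vectors $\sqrt{\mu_i}\Phi'(z_i)$ satisfies the hypothesis of Lemma 4. This gives patterns with
$$\sum_{i(x)=i}|\beta_x|^2=\mu_i,\qquad \sum_x|\psi_x-\beta_x\Phi'(z_{i(x)})|^2\to0\quad(\delta\to0).\tag{6}$$

Start with $Z=0$. Give $B$ the law $(1-\delta)\sigma_0$ plus $\delta$ times the uniform law on $|z|\le2$. Then $\|\Phi(B)-Z\|^2=O(\delta)$.

*One update.* Suppose the density $\varrho$ of $B$ is at least $\delta/(8\pi)$ on this disk. Take a pattern of length $p$ and a small step size $\eta$. Pass to a larger torus with coordinates ordered as
$$(\vartheta,\theta^{(0)},\dots,\theta^{(p-1)},\upsilon,\theta),$$
where each $\theta^{(x)}$ is a copy of the old variables and the others range over $[0,2\pi)$. Let $A$ be the event
$$\frac{\upsilon}{2\pi}<\kappa p\prod_{x\in\mathbb Z_p}\frac{W_{i(x)}}{\varrho}\big(B(\theta^{(x)})\big).$$
Here $\kappa>0$ is fixed, independently of $\eta$, so that the right side is at most one for every pattern. With $x=\lfloor p\vartheta/2\pi\rfloor$, set
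$$B'=B(\theta^{(x)})+\eta\beta_xe^{j\theta}1_A,\qquad Z'=Z(\theta^{(x)})+\eta\psi_xe^{j\theta}1_A .$$

The function $Z'$ is admissible. Each coefficient of its first term comes from a single copy and is a multiple of an old coefficient. Since $A$ does not depend on $\vartheta$, each coefficient of its second term is a multiple of a DFT value of the pattern.

The event that $A$ occurs and $\vartheta$ selects a given $x$ has probability $\kappa$. Conditional on it, $B(\theta^{(x)})$ has density $W_{i(x)}$.

*Iteration.* A round consists of one update for each pattern. Averaging over a circle of radius $r$ changes a smooth density by $r^2/4$ times its Laplacian, up to $O(r^4)$. By (6), a round therefore changes $\varrho$ by
$$\tfrac14\kappa\eta^2\Delta W+O(\eta^4)$$
in the uniform norm. Perform $R$ rounds, with $\kappa\eta^2R=1-\delta$ and $R$ large. At all times, $\varrho$ is within $O(\eta^2)$ of a convex combination of the initial density and that density with $\sigma_0$ replaced by $\sigma_1$. The lower bound on $\varrho$ thus persists, and the final law is as required.

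Each increment of $\Phi(B)-Z$ has zero mean in the new variable $\theta$, so mean squares add. The total added is at most
$$\sum_x\Big(|\psi_x-\beta_x\Phi'(z_{i(x)})|+C|\beta_x|(\delta+\eta|\beta_x|)\Big)^2,$$
where $C$ depends only on $\Phi$. By (6), this vanishes as $\eta\to0$ and then $\delta\to0$. ∎

*Restriction to a line.* We pass from tori to periodic signals by substituting $\theta=\nu t$. The integer vectors $\nu$ are chosen with directions tending to a vector with rationally independent entries. Means of continuous functions then converge to their torus means, by trigonometric approximation.

Fix finitely many indices $k$. Their frequencies $k\cdot\nu$ are eventually distinct, and the corresponding Fourier coefficients converge. If the limiting entries are positive and increase fast enough, each frequency has the sign of the last nonzero entry of its index. Frequency ratios of nonparallel indices tend to irrational numbers.

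**Lemma 6.** *Let $\delta>0$ and let $\mathcal S\subset\mathbb N$ be finite. There are a real trigonometric polynomial $u$, a constant $y_0$, and a trigonometric polynomial $(Y,U)$ with spectrum $F\subset\mathbb N$ and coefficients in $\mathcal R$, such that $0<\|Y\|<\delta$ and*
$$\|\phi(u)-y_0-\operatorname{Re}Y\|<\delta\|\operatorname{Re}Y\|,\qquad \|u-\operatorname{Re}U\|<(d+\delta)\|\operatorname{Re}Y\|.\tag{7}$$
*Moreover, $s\omega/\omega'\notin\mathbb Z$ for $s\in\mathcal S$ and distinct $\omega,\omega'\in F$.*

*Proof.* Use Lemma 3, truncate $q$, and apply Lemma 1. This gives centered polynomials $f,q,f^\circ$ with $0<\|q\|<\delta$ and $m(q,f^\circ)\in\mathcal K$, for which (7) holds with $(u,Y,U)=(\operatorname{Re}f,q,f^\circ)$.

Apply Lemma 5 to $\Phi=(q,f^\circ)$. Approximate $\operatorname{Re}f(B)$ by a trigonometric polynomial $u$, truncate $Z$ to $(Y,U)$, and restrict to a line. The strict inequalities persist. Distinct indices of an admissible function are nonparallel, which gives the last assertion. ∎

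### D. Interpolation and proof of Theorem 1

**Lemma 7.** *Let $F\subset\mathbb N$ be finite and nonempty, let $g_\omega\in\Omega$ for $\omega\in F$, and let $\varepsilon>0$. For small $\eta$ there are plants $G_{\eta,E}\in\mathcal G_\varepsilon$, real-affine in complex parameters $|E_\omega|\le\varepsilon/4$, such that, uniformly in $E$ as $\eta\to0$,*
$$G_{\eta,E}(j\omega)\to g_\omega+E_\omega\quad(\omega\in F),\qquad \sup_{k\in\mathbb Z\setminus\pm F}|G_{\eta,E}(jk)|\to0 .$$

*Proof.* Take a path from $0$ to $g_\omega$ with image $\Omega$. Approximate it on $[0,1]$ within $\varepsilon/4$ by a polynomial $\Pi_\omega$ with the same endpoints.

On the imaginary axis, $L(s)=J^{-1}\sum_{i=1}^J(1+2^is)^{-1}$ has real part ranging over $(0,1]$ and imaginary part at most $4/J$ in modulus. For large $J$, the values of $\Pi_\omega\circ L$ there follow the whole path within $\varepsilon/2$. Put
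$$N_\omega(s)=\Pi_\omega(L(s))+\frac{E_\omega}{1+s},\qquad 
G_{\eta,E}(s)=\sum_{\omega\in F}\left[N_\omega\Big(\frac{s-j\omega}\eta\Big)+\overline{N_\omega\Big(\frac{\bar s-j\omega}\eta\Big)}\right].$$
This is a plant. At each nonnegative frequency, all terms except at most one are uniformly small as $\eta\to0$. The assertions follow. ∎

*Proof of Theorem 1.* Appendix A gives the upper bound. For the lower bound, fix $\varepsilon$ and take the signals of Lemma 6. Write $U_\omega=-g_\omega Y_\omega$, and apply Lemma 7 with $E=0$ and small $\eta$. In steady state, $y=\phi(u)$ and $w=u+Gy$ satisfy
$$\|w\|\le(d+C\delta)\|\operatorname{Re}Y\|,\qquad \|y\|\ge(1-\delta)\|\operatorname{Re}Y\|,$$
where $C$ depends only on $\Omega$ and $\varepsilon$. Starting the plant at rest adds only a decaying transient to $w$. Causality and long time horizons give $\gamma(G)\ge(1-\delta)/(d+C\delta)$. Let $\delta\to0$. ∎

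### E. Proof of Theorem 2

Appendix A proves 3)⇒1). A periodic solution can be reproduced from rest by an exponentially decaying $w$, which proves 1)⇒2). Suppose now that both tests fail, and fix $\varepsilon>0$.

For a signal $u$, write $\zeta_k(u)=(\phi(u)_k,u_k)$. Define
$$\mathcal R_\varepsilon=\{(y,u):y\ne0,\ \operatorname{dist}(-u/y,\Omega)<\varepsilon\},\qquad \mathcal O=\mathcal R_{\varepsilon/8}.$$
These sets are open and invariant under nonzero complex scalars. Steps 1–3 construct a nonzero real trigonometric polynomial $u^*$ of zero mean such that
$$\zeta_k(u^*)\in\mathcal O\quad\text{whenever }k>0\text{ and }u^*_k\ne0.\tag{8}$$
Lemma 6 achieves this except at frequencies carrying little energy. We use the failure of the off-axis test to repair those frequencies.

**Step 1: a probe.** We first find $p_1$, scalars $\beta_x$ and slopes $\kappa_x\in\{a,b\}$, for $x\in\mathbb Z_{p_1}$, such that
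$$\text{the DFT of }x\mapsto\beta_x(\kappa_x,1)\text{ takes values in }\mathcal O.\tag{9}$$
If $1+ag=0$ for some $g\in\Omega$, take $p_1=1$, $\beta_0=1$ and $\kappa_0=a$.

Otherwise, failure of (3) puts $0$ in the convex hull of the numbers $(1+bg)/(1+ag)$. Choose $g_l\in\Omega$, $l\in\mathbb Z_{p_1}$, for which these ratios have arbitrarily small mean $\mu$. Define sequences $y,u$ by prescribing the DFTs of $y-au$ and $y-bu$ to be $1$ and $(1+bg_l)/(1+ag_l)-\mu$. Then $y_x=au_x$ for $x\ne0$, and $y_0=bu_0$. The DFT of $(y,u)$ is within $O(|\mu|)$ of $(1,-g_l)/(1+ag_l)$. This proves (9).

We realize these slopes by dither, as in [18]. The Riesz product $\prod_{i=1}^D(1+\cos\theta_i)$ has mean one and tends to zero in measure. Subtract it from $1$, multiply by a number at which $\phi'$ is close to $\kappa_x$, and restrict to a line. We obtain zero-mean trigonometric polynomials $\chi_x$ for which the mean of $\phi'(\chi_x)$ is arbitrarily close to $\kappa_x$. Their positive frequencies lie in a common finite set $\mathcal S$, no element of which divides another.

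Redefine $\kappa_x$ as this mean, keeping (9). At frequency $(0,1)$, the *probe*
$$P_x(t_1,t_2)=\chi_x(t_1)+2r\operatorname{Re}(\beta_xe^{jt_2})$$
has coefficient pair $r\beta_x(\kappa_x,1)+o(r)$. Fix $r>0$ so small that the DFT of these pairs takes values in $\mathcal O$.

**Step 2: repair on a finite array.** We choose a small $\eta$, then a small $\delta$, and then a large odd prime $p$.

Apply Lemma 6 with $d=0$. Put $u^0=\operatorname{Re}U$ and $\zeta_\omega=\zeta_\omega(u^0)$. By (7),
$$\sum_{\omega\in F}|\zeta_\omega-\tfrac12(Y_\omega,U_\omega)|^2\le C\delta^2\|Y\|^2 .$$
Delete from $F$ the frequencies with $\zeta_\omega=0$. Call the rest *good* if $\zeta_\omega\in\mathcal R_{\varepsilon/16}$, and *bad* otherwise. By compactness, a bad pair has distance at least $c|\zeta_\omega|$ from $\mathcal R$. Thus, for small $\delta$, good frequencies exist and
$$\sum_{\rm bad}|\zeta_\omega|^2\le C\delta^2\sum_{\rm good}|\zeta_\omega|^2,\qquad \sum_{\rm good}|\zeta_\omega|^2\le1.\tag{10}$$

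We use two facts about sums over an integer interval of length $n$. Both hold uniformly in $\theta\in\mathbb R$.

- For $n\ge3$, there are signs $\sigma_i$ with $|\sum\sigma_ie^{ji\theta}|\ge c\sqrt n$, where $c$ is absolute [19].
- For $s\in\mathcal S$, van der Corput's estimate [20] gives $|\sum e^{j(si^2/n+i\theta)}|\le C\sqrt n$.

For each $s\in\mathcal S$ and bad $\omega$, take an interval of length $\lceil p|\zeta_\omega|^2/\eta\rceil$. On it, set $\mu_i=s\omega$ and choose $e^{j\tau_i'}=\sigma_i$ as in the first fact. Concatenate these intervals into $\{1,\dots,J\}$.

By (10), we can arrange that $J<p$ and that this set has a second partition into intervals, one for each good $\lambda$, of length $n\le\eta p|\zeta_\lambda|^2$. Empty intervals are allowed. On such an interval, set $\lambda_i=\lambda$ and $\tau_i=i^2/n$. Let $\lambda_0$ be any good frequency.

A *layer* assigns a signal in $(t_1,t_2)$ to each $(x,i)\in\mathbb Z_{p_1}\times\mathbb Z_p$. Unspecified entries are zero. We use:

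- for each $s\in\mathcal S$, a main layer with $u^0(st_1+2\pi i^2/p)$ at $(0,i)$;
- a probe layer with $P_x(\lambda_it_1+\tau_i,\ \mu_it_2+\tau_i')$ at $(x,i)$ for $1\le i\le J$, and the *bare* dither $\chi_x(\lambda_0t_1)$ at $(x,0)$;
- copies of all these layers with $t_1$ and $t_2$ exchanged.

Add zero layers until their number $p_2$ is coprime to $p_1$, and take $p>p_1p_2$. The index group $\mathbb Z_{p_2}\times\mathbb Z_{p_1}\times\mathbb Z_p$ is cyclic, of order $Q$. Denote the entries by $u_z$, $z\in\mathbb Z_Q$. Their spectra lie in $\pm\Gamma$, where
$$\Gamma=\{(s\omega,0),(0,s\omega):s\in\mathcal S,\ \omega\in F\}.$$
We claim that
$$\sum_z\zeta_k(u_z)e^{-2\pi jlz/Q}\in\mathcal O\qquad(k\in\Gamma,\ l\in\mathbb Z).\tag{11}$$

By symmetry, take $k=(s\omega,0)$. The divisibility properties of $\mathcal S$ and $F$ exclude all contributions except those listed next, including all other output harmonics. One main layer contributes $\zeta_\omega$ times a Gauss sum of modulus $\sqrt p$.

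If $\omega$ is good, the remaining contribution comes from dither at speed $\omega$. Its norm is at most $C(\sqrt{\eta p}\,|\zeta_\omega|+1)$, so the main layer dominates.

If $\omega$ is bad, the remaining contribution comes from the exchanged probes with $\mu_i=s\omega$. It is one of the finitely many DFT vectors of Step 1, times a scalar of modulus at least $c\sqrt{p/\eta}\,|\zeta_\omega|$. It therefore dominates the main layer.

The constants depend only on the probe, so small $\eta$ and large $p$ give (11).

**Step 3: from the array to one band-limited signal.** Set $u(\vartheta,t)=u_z(t)$ on the arc $2\pi z/Q\le\vartheta<2\pi(z+1)/Q$, where $t=(t_1,t_2)$. Then $\zeta_{(l,k)}(u)$ is the vector (11) times a scalar. This scalar vanishes when $l$ is a nonzero multiple of $Q$. Otherwise its modulus is comparable to $1/(1+|l|)$.

Let $h$ be smooth and even, with support in $[-1,1]$ and $h(0)=1$. Obtain $u^n$ by multiplying the coefficients of $u$ by $h(l/n)$. The functions $u^n$ are uniformly bounded, and $\|u^n-u\|_{L_1}=O(1/n)$. Every coefficient pair thus changes by $O(1/n)$. For a small fixed $c_0$, this is a small relative change at the nonzero pairs with $|l|<c_0n$. We repair the range $c_0n\le|l|\le n$ using the bare dithers.

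Let $M=\lceil\sqrt{\log n}\rceil$ and $\rho=\sin(\pi/(2Q))$. We use the Dolph–Chebyshev kernel [21] in the form
$$K(\vartheta)=\operatorname{tr}\begin{pmatrix}e^{j\vartheta/2}&\rho\\ \rho&e^{-j\vartheta/2}\end{pmatrix}^{2M}.$$
Expanding the trace shows that $K$ has degree $M$. Its $2M+1$ coefficients are all at least $\rho^2$, and their sum is at most $4^M=n^{o(1)}$. For $\pi/Q\le|\vartheta|\le\pi$, both eigenvalues of the matrix have modulus $\sqrt{1-\rho^2}$. There, both the supremum and the variation of $K$ are $O(M(1-\rho^2)^M)$.

For $k\in\Gamma$, let $\vartheta_{x,k}$ be the center of the arc carrying the bare dither $\chi_x$ in the time variable that $k$ does not involve. Define
$$V=2\operatorname{Re}\sum_{k\in\Gamma}\sum_x\beta_xK(\vartheta-\vartheta_{x,k})e^{jk\cdot t}.$$
On its own arc, each term multiplies a function $\phi'(u)$ of the other time variable. Among frequencies in $\Gamma$, only the mean $\kappa_x$ of that function contributes. Hence the $k$th coefficient in $t$ of $(\phi'(u)V,V)$ is
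$$\sum_x\beta_x(\kappa_x,1)K(\vartheta-\vartheta_{x,k})+e_k(\vartheta),\tag{12}$$
where $e_k$ has supremum and variation $O(M(1-\rho^2)^M)$. The centers form a coset of the subgroup of order $p_1$. So each Fourier coefficient of the sum in (12), for $|l|\le M$, is a DFT vector from (9) times a scalar of modulus at least $\rho^2$.

Tile $\mathbb Z$ by the blocks $(2M+1)i+[-M,M]$, and select those that meet $c_0n\le|l|\le n$. Summing over the selected $i>0$, put
$$S(\vartheta)=2\sum_i\sigma_i\cos((2M+1)i\vartheta),\qquad v=\frac{\log n}{n}\,SV .$$
Choose the signs so that $\|S\|_\infty$ and all nonconstant coefficients of $S^2$ are at most $n^{1/2+o(1)}$. Random signs have this property by Hoeffding's inequality and a union bound. For $S$, apply it on a grid of $n^2$ points. For $S^2$, note that the products $\sigma_i\sigma_{i'}$, $i<i'$, with a fixed sum or a fixed difference of indices are independent.

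Thus $\|v\|_\infty\le n^{-1/2+o(1)}$. Since $\phi\in C^3$,
$$\phi(u^n+v)=\phi(u^n)+\phi'(u)v+\tfrac12\phi''(u)v^2+R,\qquad \|R\|_{L_1}\le n^{-3/2+o(1)}.$$
Consider the coefficient at $(l,k)$ with $|l|\le2n$, using the $1/(1+|l|)$ decay of coefficients of functions of bounded variation. The error $e_k$ contributes $O(n^{-1}M(1-\rho^2)^M\log^2n)=o(1/n)$. The quadratic term contributes at most $n^{-1+o(1)}/(1+|l|)+n^{-3/2+o(1)}$. Therefore, uniformly in these indices,
$$\zeta_{(l,k)}(u^n+v)=\zeta_{(l,k)}(u^n)+\xi_{l,k}+\frac{o(1)}{1+|l|}.$$
Here $\xi_{l,k}=0$ outside the selected blocks. Inside them, it is a DFT vector from (9) times a scalar of modulus at least $\rho^2(\log n)/n$.

Inside the selected blocks, $\xi_{l,k}$ dominates the other terms, which are $O(1/n)$. Outside them, a nonzero input coefficient requires $|l|<c_0n$ and $\zeta_{(l,k)}(u)\ne0$, so (11) dominates. For large $n$, the pair therefore lies in $\mathcal O$ at every index $(l,k)$, $k\in\Gamma$, in the spectrum of $u^n+v$. Restricting to a line, with $\vartheta$ slowest, gives (8).

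**Step 4: closing the loop exactly.** Let $F^*$ be the positive spectrum of $u^*$. By (8), choose $g_\omega\in\Omega$ with $|g_\omega+u^*_\omega/\phi(u^*)_\omega|<\varepsilon/8$ for $\omega\in F^*$. Take the plants $G=G_{\eta,E}$ of Lemma 7.

Let $\Pi$ project $L_2(\mathbb T)$ onto the harmonics outside $\pm F^*$. For small $\eta$, the contraction principle gives a unique solution of
$$v=-\Pi G\phi(u^*+v).$$
It is continuous in $E$ and tends to zero uniformly as $\eta\to0$. The continuous map
$$E_\omega\longmapsto E_\omega-G(j\omega)-\frac{u^*_\omega}{\phi(u^*+v)_\omega}$$
then sends the polydisk $|E_\omega|\le\varepsilon/4$ into itself. At a Brouwer fixed point, $u^*+v=-G\phi(u^*+v)$ holds at every harmonic. This is a nonconstant periodic solution with $G\in\mathcal G_\varepsilon$. ∎

### F. Proof of Proposition 1

Define $\theta\in(0,\pi/2)$ by $1+e^{j\theta}=-g_0$, and let
$$R(t)=\sum_{k=1}^N\frac{\cos(kt+\theta)}k+\frac3{N'}\sum_{k=N+1}^{N+N'}\cos kt .$$
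Since $|\sum_{k\le N}\sin(kt)/k|\le2$, the modulus of the first sum exceeds its value at $0$ by at most $2$. The second term equals $3$ at $0$ and tends uniformly to zero away from $0$ as $N'\to\infty$. Hence, for large $N'$, a maximizer $t_0\in[-\pi,\pi]$ of $|R|$ satisfies $R(t_0)>0$, and $t_0\to0$.

Write $R(t+t_0)=\operatorname{Re}\sum c_ke^{jkt}$, and set
$$s_k=|c_k|^{1/2},\qquad u_k=s_k+c_k/s_k,\qquad y_k=-u_k/g_0 .$$
Sum the left side of (5) over $\omega=k$. Since $\bar s_k(u_k-s_k)=c_k$, the Zames–Falb terms give $z_0R(t_0)-\int R(t_0-t)\,d\mu(t)\ge0$. The coefficient of $q_1$ is $R'(t_0)=0$.

For $k\le N$, we have $y_k-s_k\to0$ as $N'\to\infty$. Also $\sum_{k>N}|y_k-s_k|^2\le27$, while $\sum|u_k|^2$ grows without bound with $N$. Taking first $N$ and then $N'$ large makes the coefficient of $q_3$ positive.

The coefficient of $q_2$ is $\sum k|y_k|^2\operatorname{Im}g_0<0$. Cancel it with one further harmonic $k_*$, at which $s=0$ and $u=-0.005jy$. The required amplitude tends to zero as $k_*\to\infty$, so the coefficient of $q_3$ stays positive. The total is now nonnegative for every choice of multipliers.

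Apply Lemma 7 to the curve of Example 3, with targets $g_k=g_0$ for $1\le k\le N+N'$ and $g_{k_*}=0.005j$. A fixed point of $E_k\mapsto E_k+g_k-G(jk)$ makes the interpolation exact. For small $\varepsilon$, this plant has $\operatorname{Nyq}(G)\subset\mathcal D$, and (5) is impossible. ∎
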